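# Lower Bounds for Leave-One-Out Estimation in Language Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract**

McAllester and Schapire conjectured that the leave-one-out estimate of the cross entropy of a smoothed $n$-gram model has error $O(\sqrt{\ln(1/\delta)/m})$ with probability $1-\delta$ on a sample of size $m$. We show that no such distribution-free bound holds, even up to logarithmic factors, for three standard smoothing methods. In our setting the smoothing is refitted after each deletion and the vocabulary has between $m$ and $m^2$ words. For the Good-Turing unigram model with cutoff $K\ge m^{1/3}$, the worst-case root mean square error is $\min\{K^{3/2}/m,\ \sqrt{K/m},\ m^{-1/6}\}$ up to logarithmic factors. The conjectured rate also fails for this model under Zipf's law with exponent in $[1,2)$, whenever $K$ is polynomially larger than $m^{1/3}$. For Katz back-off with a fixed cutoff of at least three, and for modified Kneser-Ney smoothing, we treat every order $n\ge2$, with the model mixed with the uniform distribution to keep the loss finite. For each we construct a source on which the error exceeds a constant with probability $\Omega(m^{-1/2})$.

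## 1 INTRODUCTION

A language model is judged by how well it predicts text that it has not seen. Leave-one-out estimation offers a way to measure this without setting text aside: each training example is scored by the model built from all the others. Its accuracy need not depend on the model being small, which makes it attractive for $n$-gram models.

McAllester and Schapire (2003) proved a Chernoff-like confidence bound for one leave-one-out estimator, the Good-Turing estimate of the missing mass. They conjectured the same behavior for the cross entropy of entire $n$-gram models, across a variety of smoothing methods. Here we identify limits to such an extension. Our counterexamples are methods that use the Good-Turing statistics to set their own discounts. These statistics are accurate, but deleting an example changes them, and the change can matter most for the prediction of that very example.

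Section 2 makes the question precise and reviews earlier work. Section 3 states our results on the Good-Turing unigram model, and Section 4 proves them. We determine the exponent of the error both in the worst case and under Zipf's law with exponent in $[1,2)$. In both cases the square-root rate is lost as the cutoff passes $m^{1/3}$.

Section 5 concerns Katz back-off and modified Kneser-Ney smoothing. These fit only a fixed number of discounts. On specially chosen sources their leave-one-out error nevertheless has a polynomial tail. The last section discusses the consequences for choosing an algorithm by its leave-one-out error.

## 2 LEAVE-ONE-OUT CROSS ENTROPY

Let $V$ be a finite vocabulary. Following McAllester and Schapire, we take a sample $S$ of $m$ independent $n$-grams $(h_i,w_i)$ from a distribution $P$, where $h_i$ is a context of $n-1$ words. A smoothing method turns $S$ into a model $\hat P_S$. The error of the leave-one-out estimate of its cross entropy is

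$$\Delta\equiv\frac1m\sum_{i=1}^m\ln\frac1{\hat P_{S\setminus i}(w_i|h_i)}\;-\;\sum_{h,w}P(h,w)\ln\frac1{\hat P_S(w|h)}.$$

Here $\hat P_{S\setminus i}$ is the result of running the whole method without the $i$th example.

McAllester and Schapire call a method *leave-one-out measurable* if $|\Delta|=O(\sqrt{\ln(1/\delta)/m})$ with probability at least $1-\delta$. They do not specify what the constant may depend on. We read the bound as uniform in $P$, like their bound for the missing mass. Since the loss grows logarithmically with the vocabulary, we assume $|V|\le m^2$ throughout and ask only that, for some constant $C$,

$$\Pr\left[|\Delta|>(\ln m)^C\sqrt{\frac{\ln(1/\delta)}m}\right]\le\delta\qquad\text{for all }P\text{ and all }\delta\le\tfrac12. \tag{1}$$

Write $\|\Delta\|=(\mathrm E[\Delta^2])^{1/2}$, and let $\tilde O$ hide a fixed power of $\ln m$. Then (1) implies $\|\Delta\|=\tilde O(m^{-1/2})$. All asymptotic statements are for sufficiently large $m$.

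The closest earlier result is that of Drukh and Mansour (2005). They proved a high-probability error bound of order $m^{-1/2}$, up to logarithms, for the leave-one-out log loss of a class of discounted unigram models. General upper bounds follow from stability (Rogers and Wagner 1978; Bousquet and Elisseeff 2002; Kale, Kumar and Vassilvitskii 2011). On the negative side, Kearns and Ron (1999) showed that polynomial dependence on $1/\delta$ can be unavoidable in classification. The standard bad example is majority vote on fair coin flips, where the estimate is off by a constant with probability of order $m^{-1/2}$. Nachum, Urbanke and Weinberger (2026) study this example for $k$-fold cross-validation. We know of no earlier counterexample to (1) among standard smoothing methods.

## 3 THE GOOD-TURING LANGUAGE MODEL

In this section and the next, $n=1$. A word $w$ has probability $P_w$ and count $c(w)$. We call the set of words with count $k$ *level* $k$, and write $N_k$ for its size and $M_k$ for its total probability. Given a cutoff $K\in\{0,1,\ldots,\infty\}$, each word at level $k$ receives the weight

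$$a_k\equiv\begin{cases}(k+1)(N_{k+1}+1)/N_k&\text{if }k\le K,\\ k&\text{if }k>K.\end{cases}$$

The model is $\hat P_S(w)=a_{c(w)}/Z(S)$, where $Z(S)$ is the sum of the weights. The same cutoff is used for $S$ and for $S\setminus i$.

This is the estimator of Good (1953), with one added to the numerator to avoid zero probabilities. We use the form given by Han, Niles-Weed, Shen and Wu (2025, equation 6), following Orlitsky and Suresh (2015). Those papers ask how well the model predicts. We ask how well its performance is measured by leave-one-out estimation.

**Theorem 1** *Fix $1\le s<2$. Let $m\le|V|\le m^2$, and let the $i$th word have probability $P_i\propto i^{-s}$. Put $k_*=(mP_1)^{1/(s+1)}$ and*

$$\epsilon_1=\frac{\min\{K,k_*\}^{3/2}}m.$$

*If $K\ge m^{1/3}$, then $\|\Delta\|=\Omega(\epsilon_1)$ and $\|\Delta\|=\tilde O(\epsilon_1)$. If $K\ge2k_*$, then also $|\Delta|=\Omega(\epsilon_1)$ with probability at least $0.9$. The constants depend only on $s$.*

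Thus (1) fails under Zipf's law whenever $K\ge m^{1/3+b}$ for a constant $b>0$. With no cutoff, $\epsilon_1$ has order $m^{-(2s-1)/(2s+2)}$ for $s>1$, and order $m^{-1/4}(\ln m)^{-3/4}$ for $s=1$. The next theorem gives the worst case.

**Theorem 2** *Let*

$$\epsilon_2=\min\left\{\frac{K^{3/2}}m,\ \sqrt{\frac Km},\ m^{-1/6}\right\}.$$

*For every $K$ and every $P$ on at most $m^2$ words, $\|\Delta\|=\tilde O(m^{-1/2}+\epsilon_2)$. If $K\ge m^{1/3}$ and $m\le|V|\le m^2$, there is a $P$ for which $|\Delta|=\Omega(\epsilon_2)$ with probability at least $0.9$. The constants are absolute.*

With no cutoff, measurability fails even if the constant is allowed to depend on $V$ and $P$.

**Proposition 3** *Let $V$ consist of two equally likely words, let $K=\infty$, and let $m\ge10$ be even. Then $|\Delta|\ge\ln(5/4)$ with probability at least $1/\sqrt{2m}$.*

**Proof:** With at least this probability both counts equal $x=m/2$, and the cross entropy is $\ln2$. After any deletion, the deleted word has weight $2x$ and the other has weight $x+1$. So $\Delta=\ln\frac{3x+1}{4x}\le\ln\frac45$. □

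## 4 AN ANALYSIS OF THE GOOD-TURING MODEL

Proposition 3 suggests that the error comes from words with nearly equal counts. Call a nonempty level $k$ *crowded* if $k\le K+1$ and at least two words have counts in $[k-1,k+2]$. Write $\Lambda=\ln m$ and define

$$X\equiv\mathrm E\Big[\sum_{k\text{ crowded}}(k+1)^2\Big],\qquad \kappa^2\equiv1+\mathrm E\Big[\max_{k\text{ crowded}}(k+1)^2\Big],\qquad Y\equiv\sum_{\Lambda^3\le k\le K}k^2\Pr[N_k\ge2].$$

An empty maximum is zero. For $X$ and $\kappa$ we take the larger of the values at sample sizes $m-2$ and $m-1$. For $Y$ the sample size is $m-2$.

**Lemma 4** *For all $P$ and $K$, $m^2\|\Delta\|^2=\tilde O(m+X)$. If $\kappa\sqrt{m+X}\le m^{-b}Y$ for a constant $b>0$, then also $m^2\|\Delta\|^2=\Omega(Y)$.*

Let $k\ge m^{1/4}$ and $J\le k$ be integers with $J=\Omega(\sqrt k)$. A *$(k,J)$-band* is a set $U$ of words, of total probability at most $1/2$, whose expected counts $mP_w$ lie in $[k/2,4k]$, are $\Omega(1)$ apart, and come within $O(1)$ of every point of $[k,k+J]$.

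**Lemma 5** *If there is a $(k,J)$-band with $k+J\le K$, then $Y=\Omega(k^2J)$.*

**Lemma 6** *Let $U$ be a $(k,J)$-band with $k+J\le K$. Suppose that, with probability $1-o(1)$, no word outside $U$ has its count in $[k,k+J]$. Suppose also that $\kappa\le m^{-b}k\sqrt J$ for a constant $b>0$. Then $|\Delta|=\Omega(k\sqrt J/m)$ with probability at least $0.9$.*

We will derive the theorems from these lemmas and then prove the lemmas. Both steps use the following properties of a typical sample.

**Lemma 7** *A sample of size $t\in\{m-2,m-1,m\}$ has the following properties for all $k\ge0$, with probability at least $1-m^{-3}$:*

*(a) if $c(w)=k$, then $|tP_w-k|=O(\Lambda\sqrt{k+1})$;*

*(b) $M_k=\tilde O\big(\frac{k+1}m\min\{N_k,\,N_{k+1}+1\}\big)$;*

*(c) $|N_{k+1}-N_k|=\tilde O\big(\sqrt{N_k+1}+N_k/\sqrt{k+1}\big)$;*

*(d) if $k\ge\Lambda^3$, then $N_k=\tilde O(N_{k+1}+1)$.*

**Proof:** See the appendix. □

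We call such a sample *regular*. By (a), a word at level $k$ of a regular sample has $P_w=\tilde O((k+1)/m)$, and $P_w=(1+o(1))k/m$ if $k\ge\Lambda^3$. In any sample, the sum of $k+1$ over nonempty levels is at most $2m+1$. Irregular samples therefore contribute $O(1/m)$ to each of $X$, $\kappa^2$ and $Y$.

We also use the *Poisson model*, in which the counts are independent Poisson variables with means $tP_w$. Conditioning on their sum being $t$ gives the actual sample. Let $\pi(\lambda,j)=e^{-\lambda}\lambda^j/j!$. We have $\pi(\lambda,j)\le\lambda^{-1/2}$ and $\pi(t,t)\ge1/(e\sqrt t)$. So if an event $E$ depends only on the counts of words with total probability $q<1$, then

$$\Pr[E]\le\frac{e}{\sqrt{1-q}}\,\Pr\nolimits_{\rm Poisson}[E]. \tag{2}$$

**Proof of Theorem 2:** The crowded levels up to $y$ contribute at most $\min\{(y+1)^3,\,(y+1)(2m+1)\}$ to $X$. We use this with $y=K+1$ and with $y=m^{2/3}$.

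In a regular sample, a crowded level $k>m^{2/3}$ yields words $v\ne w$ with $c(v)=k$, $|c(w)-k|\le2$ and $(k+1)^2=O(m^2P_vP_w)$. Given $c(v)+c(w)=j$, the count $c(v)$ is binomial. Whatever its bias, it lies within one of $j/2$ with probability $O(j^{-1/2})$. Summing over $v$ and $w$ shows that these levels contribute $O(m^{5/3})$. Hence $X=O(m+m^2\epsilon_2^2)$, and Lemma 4 gives the upper bound.

For the lower bound, put

$$k=\lfloor\min\{K,m^{2/3}\}/2\rfloor,\qquad J=\lfloor\min\{k,\,m/(8k)\}\rfloor.$$

Then $J\ge\sqrt k/4$ and $k+J\le K$. Take $J+1$ words with expected counts $k,k+1,\ldots,k+J$. They have total probability at most $1/2$ and form a band. Give all remaining probability to one further word. In a regular sample this word has count at least $m/3$, and all others have count $O(k)$. Thus $\kappa=O(k)$ and Lemma 6 applies. Finally, $k\sqrt J/m=\Theta(\epsilon_2)$. □

**Proof of Theorem 1:** The $i$th word has expected count $k_*^{s+1}i^{-s}$. Consecutive expected counts of order $k$ are therefore $\Theta(1/\rho_k)$ apart, where $\rho_k=(k_*/k)^{1+1/s}$. Note that $k_*\ge m^{1/3}$ and $k_*^2=o(m)$.

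Let $k>k_*$. By Lemma 7(a), there is a set of at most $1+x$ words, with $x=\tilde O(\rho_k\sqrt k)$, outside which no word has a count in $[k-1,k+2]$ in a regular sample. This set contains at most $2x^2$ ordered pairs of distinct words. The total probability of any two words is bounded away from one. So by (2), a given pair has both counts in this interval with probability $O(1/k)$. The probability that the sample is regular and level $k$ is crowded is thus $\tilde O(\rho_k^2)$. Since $s<2$, the levels above any $y\ge k_*$ contribute

$$\tilde O\big(1+k_*^3(k_*/y)^{2/s-1}\big)$$

to $X$. Taking $y=k_*$ gives $X=\tilde O(k_*^3)$. Taking $y=k_*^{5/4}$ gives $\kappa^2=O(k_*^{3-b})$ for some $b>0$. We also have $X\le(K+2)^3$ and $\kappa\le K+3$. With $k_0=\min\{K,k_*\}\ge m^{1/3}$, it follows that

$$m+X=\tilde O(k_0^3),\qquad\kappa^2=O(k_0^{3-b}). \tag{3}$$

Now put $k=J=\lfloor k_0/2\rfloor$. Because $|V|\ge m$, the expected counts fill $[k/2,4k]$ with gaps $O(1)$. A maximal subset of them at mutual distance at least one has total probability $O(k^2/m)=o(1)$, and so gives a band. By Lemma 5, $Y=\Omega(k_0^3)$. Both bounds on $\|\Delta\|$ now follow from (3) and Lemma 4.

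If $K\ge2k_*$, put $k=J=\lfloor k_*\rfloor$ and let $U$ contain all words with expected counts in $[k/2,4k]$. Their spacing is $\Theta(1)$, so $U$ is a band. Lemma 7(a) and (3) give the remaining hypotheses of Lemma 6. □

To prove Lemma 4 we need the effect of adding one word to a sample. Let $u(T,w)$ be minus the logarithm of the weight of $w$ under the sample $T$. For a word $v$ define

$$I_T(v,w)\equiv u(T+v,w)-u(T,w),\qquad \bar I_T(v)\equiv\sum_wP_wI_T(v,w),\qquad\zeta_T(v)\equiv\ln\frac{Z(T+v)}{Z(T)}.$$

Weights lie in $[1/|V|,\,2m+1]$, so $u$, $I$ and $\zeta$ are always $O(\Lambda)$.

Suppose $v$ is at level $k$ of $T$. Adding it lowers $N_k$ by one and raises $N_{k+1}$ by one. For $w\ne v$ with $c(w)\le K$ we get

$$I_T(v,w)=\begin{cases}\ln(1+1/N_k)&\text{if }c(w)=k-1,\\[2pt] -\ln\dfrac{N_k}{N_k-1}-\ln\dfrac{N_{k+1}+2}{N_{k+1}+1}&\text{if }c(w)=k,\\[8pt] \ln(1+1/N_{k+1})&\text{if }c(w)=k+1.\end{cases} \tag{4}$$

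For every other $w\ne v$, $I_T(v,w)=0$. In particular,

$$I_T(v,w)\,I_T(w,v)\ge0\qquad\text{for all }v,w. \tag{5}$$

This sign condition is what turns instability into a lower bound.

**Lemma 8** *Let $T$ have size $m-2$ or $m-1$, and let $v,w$ be independent fresh words. Then*

$$\|I_T(v,w)\|=\tilde O\big(\sqrt{m+X}/m\big),\qquad\|\bar I_T(v)\|+\|\zeta_T(v)\|=\tilde O(\kappa/m).$$

**Proof:** We may assume that $T$ and $T+v$ are regular, since the other outcomes add $\tilde O(m^{-3})$ to each squared norm.

First, $1/Z=\tilde O(1/m)$ for a regular sample. Indeed, consider a nonempty level $j\ge1$. If $j>K$, its total weight is $jN_j$. If $j\le K$ and $N_{j-1}>0$, then level $j-1$ has total weight at least $jN_j$. If $j\le K$ and $N_{j-1}=0$, then $N_j=\tilde O(1)$ by Lemma 7(c), and level $j$ has total weight at least $j$. Summing gives $\sum_jjN_j=\tilde O(Z)$.

Let $k$ be the level of $v$ in $T$. Suppose it is not crowded. Then only the weight of $v$ changes, and it rises by at most one from a value of at least $(k+1)/2$. So $|I_T(v,v)|\le2/(k+1)$, and both $\bar I_T(v)$ and $\zeta_T(v)$ are $\tilde O(1/m)$. Such words contribute $\sum_vP_v\cdot\tilde O(1/m)=\tilde O(1/m)$ to $\|I\|^2$.

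Now suppose level $k$ is crowded. By (4), a word $w\ne v$ at level $j\in\{k-1,k,k+1\}$ has $|I_T(v,w)|\le\theta_j$, where

$$\theta_{k-1}=\frac1{N_k},\qquad\theta_k=\frac2{N_k}+\frac1{N_{k+1}+1},\qquad\theta_{k+1}=\frac2{N_{k+1}+1}.$$

By Lemma 7(b), both $M_j\theta_j$ and $M_k\theta_j$ are $\tilde O((k+1)/m)$. The pairs $v\ne w$ with $v$ at level $k$ therefore contribute at most $\sum_jM_kM_j\theta_j^2=\tilde O((k+1)^2/m^2)$ to $\|I\|^2$. Also,

$$|\bar I_T(v)|\le\sum_jM_j\theta_j+O(\Lambda P_v)=\tilde O((k+1)/m).$$

Next take $w=v$. The levels $k<\Lambda^3$ together contribute $\tilde O(1/m)$, because $P_v=\tilde O(1/m)$ there. For $k\ge\Lambda^3$,

$$|I_T(v,v)|\le\left|\ln\frac{N_{k+1}+1}{N_k}\right|+\left|\ln\frac{N_{k+2}+1}{N_{k+1}+1}\right|+O(1/k)=\tilde O\big(N_k^{-1/2}+k^{-1/2}\big),$$

by Lemma 7(c,d) and the inequality $|\ln(x/y)|\le|x-y|/\min\{x,y\}$. Level $k$ thus contributes $\tilde O((k^2+kN_k)/m^2)$. Summing over crowded levels and using $\sum_kkN_k\le m$ proves the bound on $\|I\|$.

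It remains to bound $\zeta$ at a crowded level. Only the total weights of levels $k-1$, $k$ and $k+1$ can change. Each changes by $O(k+1)$, except when a level $j\le K$ becomes empty or ceases to be empty. In that case $N_j\le1$, so $N_{j+1}=\tilde O(1)$ by Lemma 7(c), and the change is $\tilde O(k+1)$. Hence $\zeta_T(v)=\tilde O((k+1)/m)$. The bounds on $\|\bar I\|$ and $\|\zeta\|$ now follow from the definition of $\kappa$. □

The next proof uses the classical device of deleting two examples (Rogers and Wagner 1978; see also Chatterjee, Diaconis and Holmes 2025). Identity (7) is a discrete counterpart of the second-order Stein formula (Bellec and Zhang 2021).

**Proof of Lemma 4:** Let $g_i=u(S\setminus i,w_i)-\sum_wP_wu(S\setminus i,w)$, and let $\bar g$ be the average of the $g_i$. From the definitions,

$$\Delta=\bar g-\frac1m\sum_i\big(\bar I_{S\setminus i}(w_i)+\zeta_{S\setminus i}(w_i)\big). \tag{6}$$

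So $\|\Delta-\bar g\|=\tilde O(\kappa/m)$ by Lemma 8. By symmetry,

$$\|\bar g\|^2=\frac1m\mathrm E[g_1^2]+\Big(1-\frac1m\Big)\mathrm E[g_1g_2].$$

Let $T$ be $S$ without its first two examples, and let $g_i'=u(T,w_i)-\sum_wP_wu(T,w)$ for $i=1,2$. The variable $g_1'$ does not involve $w_2$, while $g_2$ and $g_2'$ average to zero over $w_2$. The same holds with the indices exchanged. Hence $\mathrm E[g_1g_2]=\mathrm E[(g_1-g_1')(g_2-g_2')]$, that is,

$$\mathrm E[g_1g_2]=\mathrm E\Big[\big(I_T(w_2,w_1)-\bar I_T(w_2)\big)\big(I_T(w_1,w_2)-\bar I_T(w_1)\big)\Big]. \tag{7}$$

By the Cauchy-Schwarz inequality this is at most $\|I\|^2$. Since $\mathrm E[g_1^2]=O(\Lambda^2)$ and $\kappa^2\le1+X$, Lemma 8 gives the upper bound.

In the other direction, (7) is at least

$$\mathrm E[I_T(v,w)I_T(w,v)]-3\|I\|\,\|\bar I\|.$$

By (5), we may discard any terms from this expectation. Keep only regular samples $T$ and distinct words at a common level $k$ with $\Lambda^3\le k\le K$. For these, (4) gives $I_T(v,w)=I_T(w,v)\le-1/N_k$. A level with $N_k\ge2$ therefore contributes at least

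$$N_k(N_k-1)\Big(\frac k{2m}\Big)^2\frac1{N_k^2}\ge\frac{k^2}{8m^2}.$$

It follows that $m^2\mathrm E[g_1g_2]\ge Y/8-\tilde O(\kappa\sqrt{m+X})=\Omega(Y)$. Finally, $\kappa^2\le\kappa\sqrt{m+X}\le m^{-b}Y$, so the difference between $\Delta$ and $\bar g$ is negligible. □

**Proof of Lemma 5:** Choose $\lfloor J/5\rfloor$ disjoint blocks of five consecutive levels in $[k,k+J]$. Call a block *tied* if exactly two words of $U$ have counts in it and both are at its center. We show that, at sample size $m-2$ or $m$, there are $\Omega(J)$ tied blocks with probability $1-o(1)$. This implies the lemma. By (2) it suffices to work in the Poisson model.

For $j\in[k,k+J]$, the expected number of words of $U$ at level $j$ is $\Theta(1)$. It is $O(1)$ because the means are $\Omega(1)$ apart and $\lambda\mapsto\pi(\lambda,j)$ is unimodal, bounded by one and of integral one. It is $\Omega(1)$ because $\Omega(\sqrt k)$ of the means lie within $O(\sqrt k)$ of $j$, and each contributes $\Omega(k^{-1/2})$.

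Fix two blocks. A word $w\in U$ lands in their union with probability $p_w=O(k^{-1/2})$, and $\sum_wp_w=O(1)$. By Le Cam's Poisson approximation, the ten occupancy numbers are within total variation $\sum_wp_w^2=O(k^{-1/2})$ of independent Poisson variables with the same means. So each block is tied with probability $\Omega(1)$, and the indicators for distinct blocks have covariance $O(k^{-1/2})$. Chebyshev's inequality completes the proof. □

**Proof of Lemma 6:** Write $S\setminus w$ for $S$ with one occurrence of $w$ removed, and let

$$\Delta_0=\sum_w\Big(\frac{c(w)}m\,u(S\setminus w,w)-P_w\,u(S,w)\Big),$$

where the first term is zero if $c(w)=0$. Then $\Delta_0-\Delta$ is the average of the $\zeta$ terms in (6). By Lemma 8 its norm is $o(k\sqrt J/m)$, so it suffices to prove the claim for $\Delta_0$ with probability $0.95$.

Use the blocks of the previous proof. Call a block with center $x$ *active* if exactly two words $v,w$ of $V$ have counts in it, both belong to $U$, and their counts are $(x,x)$, $(x-1,x+1)$ or $(x+1,x-1)$. With probability $1-o(1)$ there are $\Omega(J)$ active blocks.

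Condition on the set of active blocks, the two words in each, and the counts of all other words. The three states of a block have the same total count, so the multinomial probabilities factor. The states of different blocks are thus independent, with odds

$$1\ :\ \frac{x}{x+1}\frac{P_w}{P_v}\ :\ \frac x{x+1}\frac{P_v}{P_w}.$$

Since $P_v/P_w\in[1/8,8]$, each state has probability $\Omega(1)$.

The term of $\Delta_0$ for a word at level $j$ involves only the levels $j-1$, $j$ and $j+1$. The two outer levels of an active block are always empty. So $\Delta_0$ is a constant plus independent contributions from the active blocks. The state $(x,x)$ contributes

$$-\frac{2x}m\ln(2x)+(P_v+P_w)\ln\frac{x+1}2,$$

and the state $(x-1,x+1)$ contributes

$$-\frac{x-1}m\ln(x-1)-\frac{x+1}m\ln(x+1)+P_v\ln x+P_w\ln(x+2).$$

The second exceeds the first by $(2x/m+P_v+P_w)\ln2+O(1/m)=\Theta(k/m)$. The same holds for the third state. Each contribution therefore has range $O(k/m)$ and variance $\Omega(k^2/m^2)$. By the Berry-Esseen theorem, $|\Delta_0|\le ck\sqrt J/m$ has conditional probability $O(c)+o(1)$. Taking $c$ small proves the lemma. □

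## 5 KATZ AND KNESER-NEY DISCOUNTS

We now take $n\ge2$. Let $c(h,w)$ be the count of an $n$-gram and $C(h)$ the count of its context. Let $N_k$ be the number of $n$-grams with count $k$, and put $r_k=(k+1)N_{k+1}/N_k$. Both methods subtract a discount $D_k$ from each count $k$, with $D_0=0$. This frees the mass $\gamma(h)=\sum_wD_{c(h,w)}/C(h)$, which is distributed using a model $Q$ of order $n-1$.

Katz (1987) uses a fixed cutoff $R$, customarily five, and sets

$$D_k=\frac{k-r_k}{1-(R+1)N_{R+1}/N_1}\quad(1\le k\le R),\qquad D_k=0\quad(k>R).$$

A word with count $k>0$ in context $h$ receives probability $(k-D_k)/C(h)$. The unseen words share $\gamma(h)$ in proportion to $Q$, or arbitrarily if $Q$ gives them no mass.

Modified Kneser-Ney smoothing (Chen and Goodman 1998) sets

$$D_k=k-\frac{r_k}{1+r_1}\quad(1\le k\le3),\qquad D_k=D_3\quad(k>3).$$

A word with count $k\ge0$ receives $(k-D_k)/C(h)+\gamma(h)Q(w|h)$.

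In both methods an unseen context uses $Q$, which is built recursively in the same way. For Kneser-Ney, the count of a lower-order gram is the number of distinct words seen immediately before it.

These formulas can be undefined or can put $D_k$ outside $[0,k]$. When this happens at some order, we allow the fitted discounts of that order to be replaced by any values in range. The methods can also assign probability zero. We therefore mix the final model with the uniform distribution on $V$, using a fixed weight $\eta\in(0,1)$. The loss is then at most $\ln(|V|/\eta)$.

**Theorem 9** *Fix $n\ge2$, $\eta\in(0,1)$ and $R\ge3$. There are constants $c,C>0$ with the following property. For either method, all large $m$ and $m\le|V|\le m^2$, there is a distribution $P$ such that*

$$\Pr[|\Delta|\ge\epsilon]\ge\frac c{\epsilon\sqrt m}\qquad\text{whenever}\quad\frac{(\ln m)^C}{\sqrt m}\le\epsilon\le c.$$

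In particular, the error exceeds a constant with probability $\Omega(m^{-1/2})$, as it does for majority vote. Thus $\|\Delta\|=\Omega(m^{-1/4})$ and (1) fails. On the samples used in the proof, the fitted top-order discounts are strictly in range both before and after any deletion. The failure is therefore not caused by the replacement rule.

**The source.** All contexts agree except in their first word. Each is followed by one of two fixed words $a,b$ with equal probability. A *light* context of rate $\lambda$ gives each of its two $n$-grams probability $\lambda/m$. The light contexts will have total probability $\tau=1/2+O(1/m)$. One *heavy* context takes the rest.

Given $\sigma\tau m$ draws from the light contexts, with $\sigma$ near one, the expected number of light $n$-grams with a fixed count $k$ is $m\nu_k(\sigma)+O(1)$. Here each group of $\lfloor\alpha m\rfloor$ contexts of rate $\lambda$ contributes $2\alpha\,\pi(\sigma\lambda,k)$ to $\nu_k(\sigma)$. Let $r_k(\sigma)$ and $D_k(\sigma)$ be the values of the formulas with $\nu_k(\sigma)$ in place of $N_k$. From $\sigma\nu_k'=k\nu_k-(k+1)\nu_{k+1}$ we obtain

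$$\sigma r_k'=r_k(1+r_k-r_{k+1}). \tag{8}$$

We choose the rates and an index $q$ so that

$$D_q(1)=0,\qquad D_q'(1)\ne0,\qquad0<D_k(1)<k\ \text{ for every other fitted discount.} \tag{9}$$

For Katz, take $\lfloor m/4\rfloor$ light contexts of rate one, and $q=1$. Then $D_k(\sigma)=(k-\sigma)/(1-\sigma^R/R!)$, and (9) holds because $R!>R$.

For Kneser-Ney, take $q=3$, with $\lfloor\alpha m\rfloor$ contexts of rate one and $\lfloor\alpha'm\rfloor$ of rate twenty. Choose $2\alpha+40\alpha'=1/2$ and $\alpha'/\alpha=\omega e^{19}20^{-4}$, where $\omega$ is fixed below. Then $k!\,\nu_k(1)$ is proportional to $1+\omega20^{k-4}$. For $\sigma=1$ and $7\le\omega\le8$, this gives

$$1<r_1<1.02,\qquad1.3<r_2<1.4,\qquad r_4>17.$$

Moreover, $r_3<6$ at $\omega=7$ and $r_3>6.4$ at $\omega=8$. We can therefore fix $\omega$ so that $r_3=3(1+r_1)$, which means $D_3(1)=0$. By (8), $r_1'>0$ and $r_3'<0$, so $D_3'(1)>0$. The displayed inequalities put $D_1(1)$ and $D_2(1)$ strictly in range.

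The theorem follows from the next two lemmas by taking $y$ to be a small constant multiple of $1/\epsilon$. In both, $D_q$ is the value of the formula on $S$, and $y_0\le y\le\sqrt m/2$ for a sufficiently large constant $y_0$.

**Lemma 10** $\Pr[y\le mD_q\le2y]=\Omega(y/\sqrt m)$.

**Proof:** Generate an infinite sequence of draws from the light contexts, and let $d_j$ be the value of the formula for $D_q$ on the first $j$ of them. Let $j_\pm$ be the integers nearest to $\tau m\pm A\sqrt m$.

One draw changes each $N_k$ by $O(1)$, so its variance is $O(m)$ by the Efron-Stein inequality. Apply (9) and Chebyshev's inequality, with $A$ a large constant. With probability at least $3/4$, the values $d_{j_-}$ and $d_{j_+}$ have opposite signs and magnitudes at least $m^{-1/2}$, and the relevant ratios $N_k/m$ equal $\nu_k(1)+o(1)$ throughout $[j_-,j_+]$.

On this event $|d_{j+1}-d_j|=O(1/m)$. The sequence crosses $[y/m,2y/m]$, so it lies in that interval for $\Omega(y)$ indices. Hence

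$$\sum_{j=j_-}^{j_+}\Pr[y\le md_j\le2y]=\Omega(y).$$

The number of light draws in $S$ is binomial, and takes each value in $[j_-,j_+]$ with probability $\Omega(m^{-1/2})$. The two heavy counts are too large to enter the discount formulas, except with exponentially small probability. The lemma follows. □

**Lemma 11** *Outside an event of probability $O(m^{-3})$, the condition $y\le mD_q\le2y$ implies $|\Delta|\ge\Omega(1/y)-\tilde O(m^{-1/2})$.*

**Proof:** Say that a light $n$-gram is in state $(i,j)$ if its count is $i$ and the other $n$-gram in its context has count $j$. Let $M_{ij}$ be the total probability of the $n$-grams in this state. Let $G_{ij}$ be $(i+1)/m$ times the number of $n$-grams in state $(i+1,j)$. The expectation of $G_{ij}$ equals that of $M_{ij}$ at sample size $m-1$. So their expectations at size $m$ differ by $O(1/m)$.

With probability $1-O(m^{-3})$, every light context has count at most $\Lambda^2$, and the following quantities are all within $\tilde O(m^{-1/2})$ of their means:

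- $G_{ij}$ and $M_{ij}$, for $i,j\le\Lambda^2$;
- the ratios $N_k/m$ used in the discounts;
- the two heavy counts and the order-$(n-1)$ counts of $a$ and $b$, each divided by $m$.

This follows from a Chernoff bound and McDiarmid's inequality, since one example changes each listed quantity by $\tilde O(1/m)$. We work on this event.

Let $D$ be the vector of top-order discounts. Let $D^{(k)}$ be its value after deleting one occurrence of an $n$-gram with count $k$. Then $D^{(k)}-D=O(1/m)$. By (9) and the choice of $y_0$, all the fitted discounts in these vectors are strictly in range.

The order-$(n-1)$ counts of $a$ and $b$ are $\Theta(m)$ and have equal means. Since discounts are bounded, $Q$ gives each word probability $1/2+\tilde O(m^{-1/2})$, before or after any deletion. For Katz these counts are undiscounted, so the two probabilities sum to one. Replacing both by $1/2$ changes every loss by $\tilde O(m^{-1/2})$. All losses in the heavy context agree to within $\tilde O(m^{-1/2})$, so that context contributes $\tilde O(m^{-1/2})$ to $\Delta$.

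After the replacement, the loss in state $(i,j)$ is

$$f_{ij}(D)=-\ln\big((1-\eta)p_{ij}+\eta/|V|\big),$$

where $p_{00}=1/2$ and otherwise

$$p_{ij}=\frac{i-D_i+(D_i+D_j)/2}{i+j}\ \ \text{(Kneser-Ney)},\qquad p_{ij}=\begin{cases}(i-D_i)/(i+j)&i>0\\ D_j/j&i=0\end{cases}\ \ \text{(Katz)}.$$

Therefore

$$\Delta=\sum_{i,j}(G_{ij}-M_{ij})f_{ij}(D)+\sum_{i,j}G_{ij}\big(f_{ij}(D^{(i+1)})-f_{ij}(D)\big)+\tilde O(m^{-1/2}). \tag{10}$$

The first sum is $\tilde O(m^{-1/2})$. In the second, (9) shows that the numerator of $p_{ij}$ is either bounded away from zero or independent of $D$, except in the following states: $(0,1)$ for Katz, and $(0,j)$ with $j\ge3$ for Kneser-Ney. All other states together contribute $O(1/m)$.

In the exceptional states, $p_{ij}$ is a positive multiple of $D_q$, and the deleted $n$-gram has count one. The deletion lowers $N_1$ by one and leaves $N_2,N_3,\ldots$ unchanged. For Katz, this lowers

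$$D_1=\frac{N_1-2N_2}{N_1-(R+1)N_{R+1}}$$

by $\Theta(1/m)$. For Kneser-Ney, it raises $r_1$, and hence $D_3$, by $\Theta(1/m)$. In either case all the exceptional terms have the same sign. Since $D_q\le2y/m$ and $\eta/|V|\le1/m$, the loss $f_{0q}$ changes by $\Omega(1/y)$. Finally $G_{0q}=\Omega(1)$, because a constant fraction of the light $n$-grams are in state $(1,q)$. □

## 6 CONCLUSIONS: THE COST OF REFITTING

McAllester and Schapire proposed choosing among many algorithms by leave-one-out error, with a union bound to certify the choice. That argument needs a Chernoff-like tail for every member of the family. For large vocabularies, our results show that no such distribution-free tail is available if the family contains Good-Turing smoothing with a cutoff polynomially above $m^{1/3}$, or the Katz or modified Kneser-Ney models of Section 5. They do not contradict the conjecture for models whose interpolation coefficients or discounts are fixed in advance.

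Equation (10) shows where the difficulty lies for Katz and Kneser-Ney. On the samples responsible for Theorem 9, keeping the full-sample discounts during deletion would remove the second sum and leave an error of $\tilde O(m^{-1/2})$. Refitting the discounts, which is what makes the estimate unbiased for samples of size $m-1$, is also what creates the large error on these samples.

Two questions remain open. For $K\le m^{1/3}$ we have bounded the mean square error of the Good-Turing model, but we have not proved the tail bound (1). For Katz and Kneser-Ney we have not proved an upper bound to match Theorem 9.

## A PROOF OF LEMMA 7

Only levels $k\le m$ need to be considered. In the Poisson model the counts sum to $t$ with probability at least $1/(e\sqrt t)$. It therefore suffices to prove the four properties in that model with failure probability $O(m^{-5})$.

Put $\lambda_w=tP_w$, and say that $w$ is *near* $k$ if $|\lambda_w-k|\le A\Lambda\sqrt{k+1}$. For a large absolute constant $A$, the Poisson tail bounds show that each word is near its own count with probability at least $1-m^{-8}$. A union bound over at most $m^2$ words gives (a). It also follows that $\pi(\lambda_w,k)\le m^{-8}$ whenever $w$ is not near $k$.

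Let $\mu_k=\sum_w\pi(\lambda_w,k)$. We have $\pi(\lambda,k+1)=\pi(\lambda,k)\lambda/(k+1)$. Separating the words near $k$ from the others gives

$$|\mu_{k+1}-\mu_k|\le\frac{2A\Lambda}{\sqrt{k+1}}\,\mu_k+1. \tag{11}$$

Each $N_k$ is a sum of independent indicators. By Bernstein's inequality, with failure probability $O(m^{-5})$,

$$|N_k-\mu_k|=O\big(\Lambda\sqrt{\mu_k+1}\big)\qquad\text{for all }k\le m+1. \tag{12}$$

In particular, $N_k+1$ and $\mu_k+1$ are within a factor $\tilde O(1)$ of each other. Property (c) follows from (11) and (12). For $k\ge\Lambda^3$ the coefficient of $\mu_k$ in (11) is at most $1/2$, so $\mu_k\le2\mu_{k+1}+2$. This gives (d).

The bound $M_k=\tilde O((k+1)N_k/m)$ in (b) follows from (a). For the other bound, note that when (a) holds,

$$tM_k=\sum_{w\text{ near }k}\lambda_w\,\mathbf 1[c(w)=k].$$

The terms on the right are independent, and each is $\tilde O(k+1)$. Their total mean is at most $\sum_w\lambda_w\pi(\lambda_w,k)=(k+1)\mu_{k+1}$. By Bernstein's inequality, the sum is $\tilde O((k+1)(\mu_{k+1}+1))$ for all $k\le m$, with failure probability $O(m^{-5})$. Together with (12), this proves (b). □
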